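# Stable Vector Choices for Compact Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compact representations of symmetric rank-2 secant updates contain one free vector for each stored pair $(s,y)$. We determine which choices $v(s,y)$ keep the matrices from growing exponentially with the memory. In dimension three or more, a choice is stable on all strictly convex quadratics if and only if it is parallel to $\alpha s+Wy$, for constants $\alpha\ge0$ and $W\succeq0$ (with $W\succ0$ if $\alpha=0$). Only $\alpha=0$ remains stable when the Hessian varies between pairs. BFGS and Greenstadt's update are the only stable choices that are invariant under orthogonal transformations and under rescaling of the objective. For every other continuous choice with these invariances, at most three steps on a single quadratic amplify errors exponentially, in whichever order they recur.

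**Key words.** compact representation, limited memory, quasi-Newton, least-change update, bounded deterioration, oblique projection

**MSC codes.** 90C53, 65K05, 65F35, 46C15

## 1. Introduction

Fitting a model with many parameters leads to a problem

$$
\underset{w\in\mathbb R^d}{\text{minimize}}\ f(w),\tag{1.1}
$$

in which gradients are affordable and Hessians are not. Quasi-Newton methods estimate the curvature from steps and gradient differences. When $d$ is large, the estimate is built from the $l$ latest pairs and kept in the low-rank form of Byrd, Nocedal and Schnabel [5]. In stochastic variants the steps are noisy, and each pair may come from a different sampled Hessian (Byrd, Hansen, Nocedal and Singer [4]).

Brust [3] extended the compact form to a family of updates with one arbitrary vector per pair, and proposed designing new methods through the choice of these vectors. The experiments in [3] use two choices, those of BFGS and of Greenstadt. We ask which other choices are safe when the memory is increased, and we give the complete list.

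### 1.1. Notation

We write $a\parallel b$ if $a$ is a nonzero multiple of $b$, and $A\sim B$ if $A$ is a positive multiple of $B$. Unmarked norms are Euclidean or spectral. The notation $N\succ0$ includes symmetry, and $\|E\|_N=\|N^{-1/2}EN^{-1/2}\|_F$. The coordinate vectors are $e_i$. The letter $c$ denotes positive constants that do not depend on the number of updates. We assume $d\ge3$, except in Section 4.2.

## 2. Secant Updates

Let $s_k=w_{k+1}-w_k$ and $y_k=\nabla f(w_{k+1})-\nabla f(w_k)$. Starting from a symmetric $H_0$, the general rank-2 update of Dennis and Moré [7] for the inverse Hessian is

$$
H_{k+1}=H_k+\frac{(s_k-H_ky_k)v_k^T+v_k(s_k-H_ky_k)^T}{v_k^Ty_k}-\frac{(s_k-H_ky_k)^Ty_k}{(v_k^Ty_k)^2}\,v_kv_k^T.\tag{2.1}
$$

BFGS takes $v_k\parallel s_k$, and Greenstadt's update takes $v_k\parallel y_k$. Only the direction of $v_k$ matters, so we normalize $v_k^Ty_k=1$. With the oblique projection $P_k=I-y_kv_k^T$, eq. (2.1) becomes

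$$
H_{k+1}=P_k^TH_kP_k+s_kv_k^T+v_ks_k^T-(s_k^Ty_k)v_kv_k^T.\tag{2.2}
$$

If $f$ is a quadratic with inverse Hessian $X$, then $s_k=Xy_k$ and every update fixes $X$. Hence

$$
H_k-X=T_k^T(H_0-X)T_k,\qquad T_k=P_0P_1\cdots P_{k-1}.\tag{2.3}
$$

### 2.1. Compact Representation

Collect the first $k$ vectors $s_i,y_i,v_i$ in the columns of $S_k,Y_k,V_k$. Let $R_k$ and $R_k^{VY}$ be the upper triangular parts of $S_k^TY_k$ and $V_k^TY_k$, and let $D_k$ be the diagonal of $R_k$. With $U_k=[\,V_k\ \ S_k-H_0Y_k\,]$, Brust's representation [3] is

$$
H_k=H_0+U_k\begin{bmatrix}0&R_k^{VY}\\ (R_k^{VY})^T&R_k+R_k^T-D_k-Y_k^TH_0Y_k\end{bmatrix}^{-1}U_k^T.\tag{2.4}
$$

In a limited-memory method, $k$ in this formula is the memory $l$. Applying eq. (2.4) requires solves with $R_k^{VY}$. The same factor governs eq. (2.3), since induction on $k$ gives

$$
T_k=I-Y_k(R_k^{VY})^{-1}V_k^T,\tag{2.5}
$$

as in [5] for BFGS. Replacing $(s_i,y_i,v_i)$ by $(ts_i,ty_i,v_i/t)$ leaves $H_k$ unchanged. Our bounds on $R_k^{VY}$ refer to the scaling $\|y_i\|=1$.

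The available stability theory gives sufficient conditions. If $v\parallel Ny$ with $N\succ0$, then eq. (2.1) is the symmetric secant update of least change in $\|\cdot\|_N$ (Greenstadt [12], Goldfarb [10], Dennis and Schnabel [8]). This alone selects nothing, because every normalized $v$ equals $Ny$ for some $N\succ0$ depending on the pair. The bounded deterioration theory of Broyden, Dennis and Moré [2] and of Dennis and Walker [9] assumes that one weight serves approximately for all pairs near a solution. Weights also underlie the Gaussian interpretation of Hennig [13], and a fixed weight gives the convergence rates of Gower and Richtárik [11] for random steps. For random products of general oblique projections, Lorenz, Rose and Schöpfer [16] give sufficient conditions for convergence. We know of no earlier result showing that a common weight is necessary.

### 2.2. Contributions

We prove that on each quadratic either a common weight exists, or both $H_k$ and $(R_k^{VY})^{-1}$ can grow exponentially. We then show that the weights must depend affinely on the inverse Hessian, up to scale. This classifies the stable choices, and characterizes BFGS, Greenstadt's update, DFP and PSB without postulating a least-change principle. Finally, we show that for continuous, orthogonally invariant choices, instability needs at most three distinct steps and no special ordering.

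These results concern the map from stored pairs to matrices, in exact arithmetic. The steps are prescribed or sampled. We do not claim that every unstable choice makes the particular iteration $s_k=-H_k\nabla f(w_k)$ diverge.

## 3. Stable Representations

Let $\Omega$ be a nonempty, connected set of positive definite matrices, open in the space of symmetric matrices. It may be a small ball or the whole cone. Define

$$
\mathcal D_X=\{(Xy,y):y\ne0\},\qquad \mathcal D_\Omega=\bigcup_{X\in\Omega}\mathcal D_X.
$$

Thus $\mathcal D_X$ contains the pairs of one quadratic. Sequences in $\mathcal D_\Omega$ arise when each pair is measured on a different quadratic, as with minibatches.

A *rule* is a locally bounded function $v:\mathcal D_\Omega\to\mathbb R^d$ with $v(s,y)^Ty=1$, used through $v_k=v(s_k,y_k)$. This covers all continuous choices, and all discontinuous ones that keep $v$ at a fixed positive angle from $y^\perp$.

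A rule is *stable on* $\mathcal D\subseteq\mathcal D_\Omega$ if $\limsup_k\|H_k\|^{1/k}\le1$ for every symmetric $H_0$ and every periodic sequence in $\mathcal D$. This weak requirement turns out to imply strong bounds for all sequences.

**Theorem 3.1.** *A rule is stable on $\mathcal D_X$ for every $X\in\Omega$ if and only if there are a scalar $\alpha$ and a symmetric matrix $W$ such that*

$$
v(s,y)\parallel\alpha s+Wy\ \text{ on }\mathcal D_\Omega,\qquad \alpha X+W\succ0\ \text{ for all }X\in\Omega.\tag{3.1}
$$

*It is stable on $\mathcal D_\Omega$ if and only if eq. (3.1) holds with $\alpha=0$.*

The proof has two parts. The first uses Kakutani's theorem [15]: *a real normed space of dimension three is Euclidean if each of its two-dimensional subspaces is the range of a linear projection of norm one.* We reach it through Burnside's trace argument and the invariant norm of Rota and Strang [18].

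**Theorem 3.2.** *Let $X\in\Omega$ and $\mathcal D_X\subseteq\mathcal D\subseteq\mathcal D_\Omega$. For every rule, exactly one of the following holds.*

*(i) There is an $N\succ0$ with $v(s,y)\parallel Ny$ on $\mathcal D$. Then every sequence in $\mathcal D$ satisfies*

$$
\|H_k-X\|_N^2\le\|H_0-X\|_N^2+2\sum_{i<k}\frac{\|N^{-1/2}(s_i-Xy_i)\|^2}{y_i^TNy_i},\qquad
\|(R_k^{VY})^{-1}\|\le2\sqrt{\operatorname{cond}N}.\tag{3.2}
$$

*(ii) There is a list of $m$ pairs in $\mathcal D$ whose product $T_m$ has spectral radius $\rho>1$. When the list is repeated $n$ times, with $n$ large,*

$$
\|H_{nm}\|\ge c\rho^{2n},\qquad \|(R_{nm}^{VY})^{-1}\|\ge c\rho^n/n.\tag{3.3}
$$

*The first bound holds for all $H_0$ outside an affine hyperplane, which contains only one multiple of the identity.*

*The rule is stable on $\mathcal D$ in case (i) and unstable in case (ii).*

*Proof.* **Bounds in case (i).** These estimates are standard (compare [2] and Paige [17]). For the first, replace $y,s,v$ by $N^{1/2}y$, $N^{-1/2}s$, $N^{-1/2}v$, and multiply $H$ and $X$ by $N^{-1/2}$ on both sides. After rescaling the pair we have $N=I$, $\|y\|=1$ and $v=y$. With $E=H-X$ and $z=s-Xy$, the new error is

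$$
PEP+\big(zy^T+yz^T-(z^Ty)yy^T\big).
$$

The two terms are orthogonal in the Frobenius inner product because $Py=0$. Their squared norms are at most $\|E\|_F^2$ and $2\|z\|^2$. Summing over the updates gives the first bound. In particular, $\|H_k\|=O(\sqrt k)$ on periodic sequences.

For the second bound, let $\Lambda=\operatorname{diag}(\|N^{1/2}y_i\|)$. Then $R_k^{VY}=\Lambda^{-1}\widehat R\Lambda$, where $\widehat R$ is the upper triangular part of a Gram matrix with unit diagonal. Thus $\widehat R+\widehat R^T\succeq I$, so $\|\widehat R^{-1}\|\le2$. Also $\operatorname{cond}\Lambda\le\sqrt{\operatorname{cond}N}$.

**Bounds in case (ii).** By eq. (2.2), one pass through the list maps $H$ to $T_m^THT_m+C$ for a fixed symmetric $C$. Let $z$ be a complex unit eigenvector of $T_m$ for an eigenvalue of modulus $\rho$, and put $\eta=z^*Cz/(1-\rho^2)$. Then

$$
z^*H_{nm}z-\eta=\rho^{2n}(z^*H_0z-\eta).
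$$

This proves the first bound outside the hyperplane $z^*H_0z=\eta$. The second follows from eq. (2.5), since $\|T_m^n\|\ge\rho^n$ and $\|Y_{nm}\|\,\|V_{nm}\|=O(n)$. The two cases therefore exclude each other.

**One of the cases occurs.** Let $\mathcal G$ consist of $I$ and all finite products of the projections belonging to pairs in $\mathcal D$. Suppose that (ii) fails, so that every element of $\mathcal G$ has spectral radius at most one. Abbreviate $v(y)=v(Xy,y)$.

The span $\mathcal A$ of $\mathcal G$ is an algebra containing every $y\,v(y)^T$. We claim that it contains all matrices. Fix $a\ne0$ and consider the subspace

$$
L=\{u:au^T\in\mathcal A\},
$$

which contains $v(a)\ne0$. If $y\notin L^\perp$, choose $u\in L$ with $u^Ty=1$. Then $a\,v(y)^T=(au^T)(y\,v(y)^T)\in\mathcal A$, so $v(y)\in L$. If there were a nonzero $b\in L^\perp$, then for nonzero $u\in L$ and $t\neq0$ we would obtain

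$$
1=v(b+tu)^T(b+tu)=t\,v(b+tu)^Tu.
$$

As $t\to0$, this contradicts local boundedness. Thus $L=\mathbb R^d$, which proves the claim.

Choose a basis $G_1,\dots,G_{d^2}$ of the matrix space from $\mathcal G$. For $T\in\mathcal G$ we have $G_jT\in\mathcal G$, and so $|\operatorname{tr}(G_jT)|\le d$. These traces are linear coordinates of $T$. Hence $\mathcal G$ is bounded, and

$$
\nu(x)=\sup_{T\in\mathcal G}\|Tx\|
$$

is a norm that none of our projections increases.

Let $U$ be a three-dimensional subspace, normed by $\nu$. For $0\ne y\in U$, the map $I-y\,v(y)^T$ restricts to a norm-one projection of $U$ whose kernel is spanned by $y$. Its adjoint is a norm-one projection of the dual space $U^*$ onto the annihilator of $y$. Every two-dimensional subspace of $U^*$ is such an annihilator. By Kakutani's theorem $U^*$ is Euclidean, and hence so is $U$. Therefore $\nu$ satisfies the parallelogram law, and $\nu(x)^2=x^TNx$ for some $N\succ0$.

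Finally, take any pair in $\mathcal D$, with vector $v$ and projection $P$. If $v^Tx=0$, then $P(x+ty)=x$, so $\nu(x)\le\nu(x+ty)$ for all $t$. This forces $x^TNy=0$. Thus $v\parallel Ny$, and (i) holds. ∎

A rule sees only $(s,y)$, and many quadratics produce the same pair. This couples their weights. The next lemma resolves the coupling by moving along rank-one directions, in the spirit of Hua's geometry of symmetric matrices [14]. It assumes no continuity.

**Lemma 3.3.** *Suppose that matrices $N_X\succ0$, $X\in\Omega$, satisfy $N_Xy\parallel N_{X'}y$ whenever $Xy=X'y$ and $y\ne0$. Then there are a scalar $\alpha$ and a symmetric $W$ such that $N_X\sim\alpha X+W$ for all $X\in\Omega$.*

*Proof.* Suppose that $\Delta=X'-X$ is singular. Every nonzero vector of $\ker\Delta$ is an eigenvector of $N_X^{-1}N_{X'}$. Hence $N_{X'}=\lambda N_X$ on $\ker\Delta$ for a single $\lambda$, which is positive. If $\Delta$ has rank one, the symmetric matrix $\lambda^{-1}N_{X'}-N_X$ vanishes on $\ker\Delta$ and so is a multiple of $\Delta$. Thus there is a unique scalar $\alpha(X,\Delta)$ with

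$$
N_{X+\Delta}\sim N_X+\alpha(X,\Delta)\Delta.\tag{3.4}
$$

We first show that this scalar is the same for all small $\Delta$ of rank one. Fix $X$, and let $\Omega$ contain the ball of radius $6\epsilon$ about $X$. Take independent unit vectors $u_1,u_2$, put $u_3=u_1+u_2$, and define

$$
\Delta(t)=\sum_{i=1}^3t_iu_iu_i^T,\qquad |t_i|<\epsilon.
$$

These matrices vanish on $K=\{u_1,u_2\}^\perp$, which is nonzero since $d\ge3$. Scale each $N_{X+\Delta(t)}$ so that it agrees with $N_X$ on $K$. The three matrices $u_iu_i^T$ form a basis of the symmetric matrices that vanish on $K$. Therefore

$$
N_{X+\Delta(t)}=N_X+\sum_{i=1}^3\varphi_i(t)u_iu_i^T,\qquad\varphi(0)=0.
$$

If $\Delta(t)-\Delta(t')$ has rank one, eq. (3.4) relates the corresponding weights. It holds with equality, because they agree on $K$. So in this case $\varphi(t)-\varphi(t')$ is a scalar multiple of $t-t'$.

In particular, changing only $t_j$ changes only $\varphi_j$. Hence $\varphi_i$ depends on $t_i$ alone. For $t_i\ne0$ it equals $\alpha_i(t_i)t_i$, where $\alpha_i(\tau)=\alpha(X,\tau u_iu_i^T)$.

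A nonzero $\Delta(t)$ has rank one exactly when

$$
\det\begin{bmatrix}t_1+t_3&t_3\\t_3&t_2+t_3\end{bmatrix}=t_1t_2+t_1t_3+t_2t_3=0.
$$

Compare such points with $t'=0$. For distinct indices $i,j,m$ and nonzero $\sigma,\tau\in(-\epsilon,\epsilon)$ of equal sign, we get

$$
\alpha_i(\sigma)=\alpha_j(\tau)=\alpha_m\Big(-\frac{\sigma\tau}{\sigma+\tau}\Big).
$$

By the first equality, all three functions take one common value on positive arguments and one on negative arguments. By the second, these values agree. Since $u_1,u_2$ were arbitrary, $\alpha(X,\Delta)$ has a single value $\alpha_X$ for all rank-one $\Delta$ with $\|\Delta\|<\epsilon$.

Now put $W_X=N_X-\alpha_XX$. Rescaling $N_X$ rescales $(\alpha_X,W_X)$ by the same factor, so the positive ray through this pair is well defined. On a small ball in $\Omega$, one $\epsilon$ serves for all points. Let $X$ and $X'=X+\Delta$ lie in this ball, with $\Delta$ of rank one and $\|\Delta\|<\epsilon$. Scale $N_{X'}$ to equal $N_X+\alpha_X\Delta$. Then $N_X=N_{X'}+\alpha_X(-\Delta)$, so uniqueness in eq. (3.4) gives $\alpha_{X'}=\alpha_X$. It follows that $W_{X'}=W_X$.

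By the spectral decomposition, every matrix near $X$ is reached in at most $d$ such moves. The ray is therefore locally constant, and hence constant on the connected set $\Omega$. ∎

*Proof of Theorem 3.1.* If eq. (3.1) holds, then case (i) of Theorem 3.2 applies on $\mathcal D_X$ with $N=\alpha X+W$. Conversely, stability on each $\mathcal D_X$ provides weights $N_X$. When $Xy=X'y$, both $N_Xy$ and $N_{X'}y$ are parallel to $v(Xy,y)$. Lemma 3.3 now gives eq. (3.1). The last assertion is Theorem 3.2 with $\mathcal D=\mathcal D_\Omega$. ∎

Interchanging $s$ and $y$ gives the same classification for direct Hessian estimates. There the stable vectors are parallel to $\alpha y+Ws$.

### 3.1. Implications

The stable rules have a simple meaning. For $\alpha=0$ they are Greenstadt's weighted updates. For $\alpha\ne0$, the identity

$$
(\alpha s+Wy)-(\alpha H+W)y=\alpha(s-Hy)
$$

shows that $\alpha H_k+W$ is the BFGS matrix for the pairs $(\alpha s_i+Wy_i,\,y_i)$. Such shifts are familiar from structured secant methods (Dennis, Martínez and Tapia [6]). Theorem 3.1 says that these two constructions exhaust the possibilities. Up to column scaling, every stable rule has $V_k=\alpha S_k+WY_k$. When $W$ is cheap to apply, eq. (2.4) therefore needs $2l$ stored vectors instead of $3l$.

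Call a rule on the whole positive definite cone *orthogonally invariant* if $v(Qs,Qy)=Qv(s,y)$ for all orthogonal $Q$. Call it *scale invariant* if $v(s,ty)\parallel v(s,y)$ for $t>0$, which corresponds to replacing $f$ by $tf$.

**Corollary 3.4.** *An orthogonally invariant rule is stable on all strictly convex quadratics if and only if $v\parallel\alpha s+\beta y$ for constants $\alpha,\beta\ge0$, not both zero. If such a rule is also scale invariant, it is BFGS or Greenstadt's update. For direct Hessian estimates, the corresponding two rules are DFP and PSB.*

*Proof.* See Appendix A. ∎

Thus the two choices tested in [3] are the only stable ones with both invariances.

Some updates, including those of the convex Broyden class, also use $H_ky_k$ to form $v_k$. The classification constrains these as well.

**Corollary 3.5.** *Let $v_k=v(s_k,y_k,H_ky_k)$, where $v(s,y,p)$ is normalized and continuous for $(s,y)\in\mathcal D_\Omega$ and $p$ near $s$. Suppose that $\sup_k\|H_k-X\|\to0$ as $H_0\to X$, for each $X\in\Omega$ and each periodic sequence in $\mathcal D_X$. Then $v(s,y,s)$ has the form (3.1).*

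*Proof.* See Appendix A. ∎

### 3.2. Arbitrary Orderings

The list in Theorem 3.2(ii) could be long and carefully arranged. For continuous nonlinear rules, neither feature is needed. Given a finite set of pairs, call a block of consecutive updates a *round* if it uses each pair at least once. Rounds may have any length.

**Theorem 3.6.** *Let the rule be continuous and let $X\in\Omega$. Suppose that no matrix $M$ satisfies $v(Xy,y)\parallel My$ for all $y\neq0$. Then there are a set of two or three pairs in $\mathcal D_X$ and a number $\theta>1$ with the following property. If $H_0-X$ is positive or negative definite, then*

$$
\|H_k-X\|\ge c\,\theta^n
$$

*for every sequence of $k$ pairs from this set that consists of $n$ rounds. The constant $c$ is independent of the sequence.*

*Proof.* See Appendix B. ∎

If these pairs are drawn independently with fixed positive probabilities, the number of rounds grows linearly by the law of large numbers. The matrices then diverge exponentially with probability one. For invariant rules, this covers every instance of instability.

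**Corollary 3.7.** *Let the rule be continuous and orthogonally invariant. At each $X\succ0$, either case (i) of Theorem 3.2 holds on $\mathcal D_X$, or the conclusion of Theorem 3.6 holds.*

*Proof.* See Appendix A. ∎

## 4. Examples

Two examples in closed form illustrate the size of the effect and the role of the dimension.

### 4.1. Averaging BFGS and Greenstadt

A natural compromise between the two stable choices is the mean of their normalized vectors,

$$
v=\frac12\Big(\frac{s}{s^Ty}+\frac{y}{y^Ty}\Big)\parallel s+\gamma y,\qquad\gamma=\frac{s^Ty}{y^Ty}.\tag{4.1}
$$

Here $\gamma$ is the usual L-BFGS scaling. Let $X=\operatorname{diag}(1,\omega^2,1,\dots,1)$, and alternate between $y_1=e_1+e_2/\omega$ and $y_2=e_1+e_2$. Then

$$
v_1^Ty_2=\frac{(1+\omega)^3}{4(1+\omega^2)},\qquad v_2^Ty_1=\frac{(1+\omega)^3}{4\omega(1+\omega^2)}.
$$

The product $\lambda$ of these numbers is an eigenvalue of $P_1P_2$, with eigenvector $p=P_1y_2$. By eq. (2.3), every two updates multiply $p^T(H-X)p$ by $\lambda^2$. At condition number $\omega^2=10^4$ we have $\lambda\approx6.63$. Ten stored pairs then amplify this component of the error by about $1.6\times10^8$.

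Instability also occurs in every ball $\Omega$, even arbitrarily close to the identity. Otherwise eq. (3.1) would hold on that ball. For fixed $y$, the vector $s=Xy$ ranges over an open set, and $Wy\in\operatorname{span}(s,y)$ throughout. Since $d\ge3$, every $y$ is an eigenvector of $W$, so $W=\beta I$. Then $\beta=\alpha\gamma$ on an open set of pairs, which forces $\alpha=\beta=0$, a contradiction. By Corollary 3.7, at most three steps exhibit the instability.

The remedy is to use one scalar for all stored pairs. For any $\gamma_k>0$, the choice $V_k=S_k+\gamma_kY_k$ satisfies eq. (3.2) on each quadratic, with $N=X+\gamma_kI$.

### 4.2. Two Variables

Theorem 3.1 fails for $d=2$. Let $v$ be parallel to the componentwise cube of $y$, and scale the pairs so that $\|y_i\|_4=1$. Then $\|v_i\|_{4/3}=1$. If $J$ denotes rotation by a right angle, we have $P_i=(Jv_i)(Jy_i)^T$, and hence

$$
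T_k=\Big(\prod_{i=0}^{k-2}y_i^Tv_{i+1}\Big)(Jv_0)(Jy_{k-1})^T.
$$

By Hölder's inequality, each scalar factor has modulus at most one. So this rule is stable on every quadratic. It is not parallel to a linear map, because it fixes the directions $e_1$, $e_2$ and $e_1+e_2$ without fixing all directions.

## 5. Conclusion

The vectors in the compact representation (2.4) are algebraically free, but stability leaves little choice. In dimension three or more, the stable rules on quadratics are shifted BFGS updates and weighted Greenstadt updates, and only the latter remain stable for varying Hessians. Every other rule admits exponential growth in both the matrix and the inverse triangular factor. A stable method outside this list must use more than the current pair when it chooses its vector.

## Appendix A. Proofs of the Corollaries

For an orthogonally invariant rule,

$$
s\parallel y\quad\Longrightarrow\quad v(s,y)\parallel y.\tag{A.1}
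$$

Indeed, $Q=2yy^T/\|y\|^2-I$ fixes $s$ and $y$, so it fixes $v$.

*Proof of Corollary 3.4.* Sufficiency follows from Theorem 3.1. For necessity, combine eqs. (3.1) and (A.1) at $s=y$. Every vector is an eigenvector of $W$, so $W=\beta I$. Definiteness of $\alpha X+\beta I$ for all $X\succ0$ gives the stated signs. For independent $s,y$, scale invariance requires $\alpha s+t\beta y\parallel\alpha s+\beta y$ for all $t>0$, and hence $\alpha\beta=0$. The last assertion follows by interchanging $s$ and $y$. ∎

*Proof of Corollary 3.5.* Suppose not. Then the rule $v(s,y,s)$ falls under Theorem 3.2(ii) on some $\mathcal D_X$. By continuity, one pass through the list with the actual vectors maps $E=H-X$ to

$$
T_m^TET_m+o(\|E\|).
$$

The linear part has spectral radius at least $\rho^2>1$, as its iterates on $E=I$ show.

Split the symmetric matrices into the spectral subspace for the eigenvalues of largest modulus and the complementary spectral subspace. In suitable norms, the linear part expands the first by at least $a$ and the second by at most $b$, where $a>\max(b,1)$. For $E$ in a small fixed ball, a pass therefore preserves the cone in which the first component has the larger norm. On that cone it multiplies the norm of the first component by at least $(1+a)/2$. Arbitrarily small errors in the cone eventually leave the ball, a contradiction. ∎

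*Proof of Corollary 3.7.* If Theorem 3.6 does not apply, then $v(Xy,y)\parallel My$ for some $M$. By eq. (A.1), each eigenvector of $X$ is an eigenvector of $M$. So $M$ has an orthonormal eigenbasis and is symmetric. Since $y^TMy\ne0$ for $y\ne0$, one of $\pm M$ is positive definite. ∎

## Appendix B. Proof of Theorem 3.6

Write $v(y)=v(Xy,y)$. For given vectors $y_i$, put $v_i=v(y_i)$, $P_i=I-y_iv_i^T$ and $g_{ij}=v_i^Ty_j$. If $H_0-X$ is definite, eq. (2.3) gives $\|H_k-X\|\ge c\|T_k\|^2$. It therefore suffices to prove growth of $T_k$. Reversing a sequence preserves its division into rounds, so we may read products from the right.

We distinguish three cases. The first two give growth, and the third contradicts the hypothesis.

**Case 1: some $y_1,y_2$ satisfy $g_{12}g_{21}>1$.** Parallel vectors have $g_{12}g_{21}=1$, so $p_1=P_1y_2$ and $p_2=P_2y_1$ are nonzero. Moreover,

$$
P_ip_i=p_i,\qquad P_2p_1=-g_{12}p_2,\qquad P_1p_2=-g_{21}p_1.
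$$

A sequence of $n$ rounds switches index at least $n$ times. Thus $\|T_kp_1\|\ge c\,(g_{12}g_{21})^{n/2}$.

From now on, assume that

$$
\big(v(a)^Tb\big)\big(v(b)^Ta\big)\le1\quad\text{for all }a,b\ne0.\tag{B.1}
$$

Call $y_1,y_3$ an *acute pair* if $g_{13}>0$, $g_{31}>0$ and $g_{13}g_{31}<1$. Then $y_1,y_3$ are independent, and so are $v_1,v_3$. The *sector* of the pair is $\{\sigma y_1+\tau y_3:\sigma,\tau>0\}$.

**Case 2: some $\bar y=\sigma y_1+\tau y_3$ in the sector of an acute pair has $v(\bar y)\notin\operatorname{span}(v_1,v_3)$.** Choose $u\perp v_1,v_3$ with $v(\bar y)^Tu<0$, and put $y_2=\bar y+u$. After shortening $u$, continuity gives $\eta=-v_2^Tu>0$. We have

$$
g_{12}=\sigma+\tau g_{13},\qquad g_{32}=\sigma g_{31}+\tau,\qquad \sigma g_{21}+\tau g_{23}=1+\eta.\tag{B.2}
$$

Let $G=(g_{ij})\in\mathbb R^{3\times3}$. Subtracting $\sigma$ times its first column and $\tau$ times its third from its second leaves $-\eta e_2$. Hence

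$$
\det G=-\delta,\qquad\delta=\eta(1-g_{13}g_{31})>0.
$$

Put $a_1=g_{21}-g_{23}g_{31}$ and $a_3=g_{23}-g_{21}g_{13}$. By eqs. (B.1) and (B.2),

$$
\sigma a_1=1+\eta-g_{23}g_{32}>0,\qquad \tau a_3=1+\eta-g_{21}g_{12}>0.
$$

Consequently

$$
g_{21}=\frac{a_1+g_{31}a_3}{1-g_{13}g_{31}}>0,\qquad b_1:=g_{32}g_{21}-g_{31}=\tau a_1+\eta g_{31}>0.
$$

The setting is symmetric under exchanging the indices 1 and 3 together with $\sigma$ and $\tau$. In particular, $g_{23}>0$.

Let $V=[\,v_1\ v_2\ v_3\,]$, which has rank three. In the coordinates $r=V^Tx$, the projection $P_j$ acts as

$$
A_jr=r-r_jGe_j.
$$

Thus $A_j$ fixes $e_i$ for $i\ne j$. Let $\mathcal C$ be the convex cone generated by $e_1$, $e_3$ and

$$
q_1=A_1e_1=-g_{21}e_2-g_{31}e_3,\qquad q_3=A_3e_3=-g_{13}e_1-g_{23}e_2.
$$

It contains $-e_2=(q_1+g_{31}e_3)/g_{21}$, and $r_2\le0$ on $\mathcal C$. Direct calculation gives

$$
A_1q_1=q_1,\qquad A_2q_1=g_{12}g_{21}e_1+b_1e_3,\qquad A_3q_1=g_{13}g_{31}e_1-a_1e_2.\tag{B.3}
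$$

Together with the symmetric formulas for $q_3$, this shows that every $A_j$ maps $\mathcal C$ into itself.

The functional $\ell(r)=e_2^TG^{-1}r$ satisfies

$$
\ell(A_1r)=\ell(A_3r)=\ell(r),\qquad\ell(A_2r)=\ell(r)-r_2.
$$

So $\ell$ never decreases along an orbit in $\mathcal C$. By Cramer's rule, $\ell(q_i)=\ell(e_i)=a_i/\delta>0$ for $i=1,3$.

By eq. (B.3), any product of $A_1$ and $A_3$ maps $q_1$ either to itself or into $-a_1e_2+\mathcal C$. In both cases $r_2\le-a_1$, since $g_{21}\ge a_1$. The first application of $A_2$ therefore increases $\ell$ by at least $a_1=\delta\,\ell(q_1)$. The vector $e_1$ stays fixed until the first $A_1$ turns it into $q_1$. Hence two rounds multiply $\ell$ by at least $1+\delta$ when started at $q_1$ or $e_1$. By symmetry and linearity, this holds on all of $\mathcal C$. Taking $x$ with $V^Tx=e_1$, we obtain

$$
\|T_kx\|\ge c\,(1+\delta)^{n/2}.
$$

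**Case 3: $v$ maps the sector of every acute pair into $\operatorname{span}(v_1,v_3)$.** We show that $v$ is parallel to a linear map.

*Homogeneity.* Apply eq. (B.1) to $ty$ and $y+\epsilon u$, where $t\ne0$. This gives

$$
\big(1+\epsilon t\,v(ty)^Tu\big)\big(1-\epsilon\,v(y+\epsilon u)^Tu\big)\le1.
$$

Since $\epsilon$ may have either sign, the first-order term vanishes. Thus $t\,v(ty)=v(y)$, and $v$ induces a continuous map $\Phi$ of real projective space to itself.

*Lines go into lines.* Fix a two-dimensional subspace $F$. Say that an acute pair in $F$ *brackets* $y$ if $y$ lies in its sector and $v(y)$ is parallel to neither $v_1$ nor $v_3$.

Every nonzero $y\in F$ is bracketed. To see this, take a nonzero $z\in F$ with $v(y)^Tz=0$, and put $\psi(t)=v(y+tz)^Tz$. Applied to $y$ and $y+tz$, eq. (B.1) gives $t\psi(t)\ge0$. By homogeneity, $t\psi(t)=v(z+y/t)^Tz\to1$ as $|t|\to\infty$. So the component of $0$ in the zero set of $\psi$ is a compact interval, possibly a point. Arbitrarily close to its ends there are $t_1<0<t_3$ with $\psi(t_1)<0<\psi(t_3)$. For $y_i=y+t_iz$, the numbers

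$$
g_{13}=1+(t_3-t_1)\psi(t_1),\qquad g_{31}=1-(t_3-t_1)\psi(t_3)
$$

lie in $(0,1)$ once $t_1,t_3$ are close enough to those ends. Neither $v_1$ nor $v_3$ is orthogonal to $z$, so this pair brackets $y$.

All pairs in $F$ that bracket $y$ give the same plane $\operatorname{span}(v_1,v_3)$. Indeed, for two such pairs, one of the four end vectors $y'$ lies in the closures of both sectors. Both planes then contain the independent vectors $v(y)$ and $v(y')$. A pair that brackets $y$ also brackets all nearby vectors of $F$. The plane is therefore locally constant, and hence constant on the connected set $F\setminus\{0\}$. Thus $\Phi$ maps each projective line $L$ into a line $L'$, and is not constant on $L$.

*Injectivity.* For any subspace $U$,

$$
\dim\operatorname{span}\{v(y):0\ne y\in U\}\ge\dim U.\tag{B.4}
$$

Otherwise some nonzero $y\in U$ would be orthogonal to this span, contrary to $v(y)^Ty=1$.

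Suppose that $\Phi(a)=\Phi(b)=p$ for distinct projective points $a,b$. Fix a projective plane $\Pi$ containing them. Let $L\ne ab$ be a line of $\Pi$ through $a$, and choose $q\in L$ with $\Phi(q)\ne p$. Then $L'=(bq)'$, since both contain $p$ and $\Phi(q)$. Each nearby line $L_1$ of $\Pi$ through $a$ meets $bq$ near $q$, at a point whose image differs from $p$. Hence $L_1'=(bq)'=L'$.

The lines of $\Pi$ through $a$, other than $ab$, form a connected family, so they all have the same $L'$. Their union is dense in $\Pi$. Therefore $\Phi(\Pi)$ lies in one line, which contradicts eq. (B.4).

*Linearity.* A continuous injection of a circle into a circle is onto, so $\Phi$ maps lines onto lines. Its image is thus a projective subspace, and by eq. (B.4) it is the whole space. The fundamental theorem of projective geometry [1, Chapter II] states that a bijection of a real projective space of dimension at least two that maps lines onto lines is induced by an invertible matrix $M$. Hence $v(y)\parallel My$ for all $y\ne0$, contrary to the hypothesis. ∎
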